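# Two Timescale Q-learning that Converges to a Near-Optimal Point for Average Cost Control with Arbitrary Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Q-learning with linear function approximation under the long-run average cost criterion, a problem that arises when scheduling the sleep times of sensors. Prashanth, Chatterjee and Bhatnagar proposed a two-timescale algorithm for it and showed that the Q-value parameter approaches an internally chain transitive set of a differential inclusion. Such a set can correspond to the worst policy even when the features represent the optimal Q-function $Q^*$ exactly.

We propose a two-timescale algorithm whose iterates converge almost surely to a single deterministic point, for arbitrary features. It uses one trajectory, on-policy or off-policy, and needs no discretization of the state space. If one optimal policy reaches a reference set within $m$ steps with probability at least $1/2$, then the $L^1$ error of the limit is $O(m)$ times the approximation error of $Q^*$. This accuracy is attained at the rate $\tilde O(n^{-1/2})$. No Bellman completeness or contraction property is assumed.

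For a fixed sampling policy we also give a variant whose sample and time complexities do not depend on the state space. They are polynomial in the number of features when the hitting, exploration and feature-tail constants are fixed. The proof rests on a maximum principle for undiscounted chains that are observed only through one function of the state.

## 1 Introduction

A sensor network that tracks an intruder saves energy by putting sensors to sleep, and pays for this in missed detections. Prashanth, Chatterjee and Bhatnagar [1] model this trade-off as a partially observable Markov decision process (POMDP) with an average cost objective. The state-action space is far too large for a table, so they approximate the Q-values by $\theta^T\sigma_{s,a}$, with features $\sigma_{s,a}\in\mathbb R^d$.

Their algorithm, TQSA-A, tunes a Boltzmann policy on a fast timescale and runs a temporal difference (TD) update for $\theta$ on a slow one. Their main result [1, Theorem 2] concerns a finite discretization of the model. It states that $\theta_n$ converges almost surely to a closed connected internally chain transitive invariant set of a differential inclusion. It leaves open whether $\theta_n$ has a limit, how good the resulting policy is, and how many samples are needed.

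An example in Section 5.1 shows that the inclusion of [1] cannot yield a performance guarantee. We therefore change the update. Our fast recursion looks for a nonnegative test function against which the Bellman inequality is violated. Our slow recursion corrects that violation while pushing the Q-values upward.

Our contributions are the following.

**(i)** We prove almost sure convergence to a single deterministic point (Theorem 1). This holds under the ergodicity assumption of [1], and also on general state spaces. The sampling policy may depend on the iterates, and the limit does not depend on how it is chosen.

**(ii)** We bound the error of the limit, and the loss of its greedy policy, linearly in the approximation error of $Q^*$ alone (Theorem 2). If $Q^*$ is representable, the algorithm finds it at the rate $\tilde O(n^{-1/2})$. The added dynamical assumption concerns a single optimal policy, and other deterministic policies may be multichain.

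**(iii)** We show that squares of polynomials of a fixed degree suffice as tests (Theorem 3). The degree depends on neither the state space nor the target accuracy, and for sub-Gaussian features it does not depend on $d$. This gives a polynomial-time algorithm.

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the objective. Section 5 presents the algorithm and states the results, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related Work

The discounted counterpart of TQSA-A is analyzed in [2], again with convergence to a chain transitive set. Linear Q-learning and SARSA converge to a point under restrictive conditions on the sampling policy [3, 4]. With suitable exploration, linear Q-learning is known to remain bounded [5, 6]. It can have spurious equilibria even when $Q^*$ is representable [7, 8].

Several modifications restore stability. Target networks with regularization [9], which also cover the average cost, converge to a regularized fixed point. Target networks with truncation [10] have an error governed by how well all Bellman backups are represented. Nonexpansive architectures [11] restrict the features. The tournament of Xie and Jiang [12] needs only realizability of $Q^*$, but it is discounted, assumes a strong concentrability condition and enumerates the function class.

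We build on approximate linear programming [13, 14] and on its relaxation by nonnegative test functions [15]. The closest work is the convex Q-learning of Lu and Meyn [16]. They treat finite discounted problems with a fixed sampling policy and a fixed list of tests. They prove convergence, with a rate, to the solution of the relaxed program.

Our results differ from these in three ways.

**(i)** Unlike [1, 2, 5, 6], we obtain a single limit. Unlike [9, 10], we recover $Q^*$ from its realizability alone.

**(ii)** Performance bounds and parameter-dependent sampling are left open in [16]. We obtain both, for the average cost and on general state spaces.

**(iii)** We identify a finite-dimensional family of tests for which the relaxation is exact under realizability. In discounted problems such as [12], conditioning on features preserves the Bellman contraction. Here there is no contraction, and conditioning can increase hitting times exponentially (see the remark after Lemma 3). Lemma 3 overcomes this difficulty.

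Several ingredients are borrowed. The reference set comes from the shortest path formulation of [17]. Making the best approximant feasible by a shift is the argument of de Farias and Van Roy [14]. We also use random constraint sampling [18], geometrically decaying steps for sharp minima [19, 20], and Hajek's exponential drift argument [21].

## 3 POMDP Formulation

In the model of [1], the state consists of the conditional distribution of the intruder's location and the residual sleep times. An action assigns sleep times to the sensors that are awake. The cost combines energy use and tracking error. With this state, the POMDP becomes a Markov decision process (MDP), and that is all we use.

Let $S$ be a standard Borel space, with action sets $A(s)$ contained in a fixed finite set. Let $X$ be the Borel set of pairs $x=(s,a)$. The transition kernel $p(x,dy)$ is unknown, and we write $pf(x)=\int f(y)\,p(x,dy)$. After scaling, the cost satisfies $0\le g(x)\le1$ and the features satisfy $\|\sigma_x\|\le1$. Unmarked norms are Euclidean, and all functions are measurable.

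## 4 Average Cost Setting

The average cost of a policy $\pi$ from a given initial state is
$$J(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t<n}E\,g(x_t).$$
The Bellman equation is
$$J^*+Q^*(x)=g(x)+ph^*(x),\qquad h^*(s)=\min_aQ^*(s,a).\tag{1}$$
If (1) has a bounded solution, then $J^*\in[0,1]$ is the optimal average cost. Any constant may be added to $Q^*$.

Write $Q_\theta(x)=\theta^T\sigma_x$, and let $\pi^\theta$ be a policy that is greedy for $Q_\theta$. From every initial state,
$$J(\pi^\theta)\le J^*+2\|Q_\theta-Q^*\|_\infty.\tag{2}$$
Indeed, (1) gives $\sum_{t<n}E[g(x_t)-J^*]=\sum_{t<n}E[Q^*(x_t)-h^*(s_t)]+O(1)$, and each summand on the right is at most $2\|Q_\theta-Q^*\|_\infty$.

Samples are generated by policies $\pi_w$ with $\pi_w(s,a)>0$, where $w$ ranges over a compact set $C$. The Boltzmann policies $\pi_w(s,a)\propto\exp(w^T\sigma_{s,a})$ of [1] are an example.

**Assumption 1.** Under each $\pi_w$, the chain $(x_t)$ has a stationary distribution $\mu_w$. The measures $\mu_w$ have the same null sets and are continuous in $w$ in total variation. There is $\tau\ge1$ such that, for all $w$, all initial states, all $T\ge 1$ and all functions $|\xi|\le1$,
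$$E\Big|\frac1T\sum_{t<T}\xi(x_t,s_{t+1})-\iint\xi(x,y)\,p(x,dy)\,\mu_w(dx)\Big|^2\le\frac\tau T.\tag{3}$$

This holds in the setting of [1], where $X$ is finite, $\pi_w$ is continuous in $w$ and each chain is irreducible. There $\mu_w$ is positive and continuous, and the fundamental matrix is bounded on $C$. The martingale decomposition given by the Poisson equation then yields (3).

We measure errors under a weighting distribution $\nu$ on $X$, and write $\|f\|_1=\int|f|\,d\nu$.

**Assumption 2.** We have $\nu\ll\mu_w$ and $\kappa:=\min_{\|u\|=1}\|u^T\sigma\|_1>0$.

Note that $\kappa\le1$. For finite $X$ and uniform $\nu$, the assumption only asks that redundant features be removed.

## 5 Average Cost Algorithms

### 5.1 Need for a different update

Consider two states, $0$ and $1$. The state flips with probability $3/4$ regardless of the action. Before scaling, the data are as follows.

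| Pair | Cost | Feature |
|---|---|---|
| State $0$, only action | $6$ | $0$ |
| State $1$, action $a$ | $5$ | $1$ |
| State $1$, action $b$ | $0$ | $-4$ |

Then $J^*=3$ and $Q^*=\sigma$ solve (1), so $\theta=1$ is exact.

Take Boltzmann policies with $C=[-c,c]$. The fast ODE of [1] minimizes $\int Q_\theta\,d\mu_w$ over $w$. For $\theta<0$ this function is strictly decreasing, so its only local minimum is $w=c$. The mean TD update at $w=c$ is affine in $\theta$. As $c\to\infty$, it tends to
$$\tfrac12\big(5-\tfrac{11}2+\tfrac\theta4-\theta\big)=-\tfrac14-\tfrac38\theta .$$
For large $c$ and a large projection set, the inclusion of [1] therefore has an equilibrium near $\theta=-2/3$. This is a limit set allowed by [1, Theorem 2]. Its greedy policy chooses $a$ and has the largest possible average cost, $11/2$.

### 5.2 Algorithm structure

Fix a radius $R>0$, a weight $\Lambda\ge2$ and a reference set $S^\circ\subset S$, typically a single state. The iterate is $z=(\theta,\rho)$, where $\rho$ estimates $J^*$. It is kept in
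$$\mathcal Z=\{\|\theta\|\le R\}\times[-1,1]$$
by the Euclidean projection $\Gamma$. Define
$$V_\theta(s)=\begin{cases}\min_aQ_\theta(s,a),&s\notin S^\circ,\\ \min\{0,\min_aQ_\theta(s,a)\},&s\in S^\circ,\end{cases}$$
$$\delta_z(x,y)=\rho+Q_\theta(x)-g(x)-V_\theta(y),\qquad B_z(x)=\int\delta_z(x,y)\,p(x,dy).$$

The TD term $\delta_z$ is convex in $z$ and satisfies $|\delta_z|\le2R+2$. A subgradient is $\nabla\delta_z=(\sigma_x-\sigma',1)$, where $\sigma'$ is a feature vector attaining the minimum in $V_\theta(y)$. We take $\sigma'=0$ if the constant $0$ attains it. Thus $\|\nabla\delta_z\|\le3$.

Subject to the inequality $B_z\le0$, as seen through tests, the algorithm minimizes
$$L(z)=\int L_x(z)\,\nu(dx),\qquad L_x(z)=\frac{(2R-Q_\theta(x))^2}{2R}+\frac{(\Lambda-\rho)^2}2 .$$
By Assumption 2, $L$ is strictly convex.

### 5.3 Test selection

A test map is a function $\psi:X\to\mathbb R^q$ with $\|\psi\|\le1$. It provides the nonnegative tests $(v^T\psi)^2$ for $\|v\|\le1$. We use two constructions.

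**Cell tests.** Fix nested finite partitions $\mathcal P_1,\mathcal P_2,\dots$ that generate the Borel sets of $X$. Examples are dyadic cubes, or singletons when $X$ is finite. Draw $i$ with probability $2^{-i}$, draw a cell of $\mathcal P_i$ uniformly, and let $\psi$ be its indicator. Here $q=1$.

**Polynomial tests of degree $\ell$.** Let $\psi(x)=2^{-\ell/2}(1,\sigma_x)^{\otimes\ell}$, so that $q=(d+1)^\ell$. We use these tests only when $C$ is a single point.

For a bounded function $\beta$ on $X$, put
$$\Psi_w(\beta)=E_\psi\max_{\|v\|\le1}\int(v^T\psi)^2\beta\,d\mu_w .$$
This functional is nonnegative, monotone, convex and positively homogeneous in $\beta$. It is jointly continuous in $w$ and in $\beta$, the latter in the sup norm.

For cell tests, the martingale convergence theorem shows that $\Psi_w(\beta)=0$ if and only if $\beta\le0$ $\mu_w$-almost everywhere. So for both constructions the set
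$$\mathcal Z_0=\{z\in\mathcal Z:\Psi_w(B_z)=0\}$$
does not depend on $w$. It is compact and convex, and it contains $0$. We denote by $z^\circ=(\theta^\circ,\rho^\circ)$ the unique minimizer of $L$ on $\mathcal Z_0$.

### 5.4 Convex two-timescale Q-learning (CTQ-A)

The trajectory is divided into consecutive blocks. Block $k$ has a step-size $b_k$, a penalty $\lambda_k\ge1$ and $2T_k$ transitions, where $T_k=b_k^{-2}$. The initial iterate $z_0\in\mathcal Z$ is arbitrary. Block $k$ proceeds as follows.

1. **Policy and test.** Choose $w_k\in C$ as any function of the past, and follow $\pi_{w_k}$ throughout the block. Draw a fresh test map $\psi$.

2. **Faster timescale.** Set $\Xi_0=0$. During the first half of the block, update
$$\Xi_t=\Xi_{t-1}+\frac1t\Big(\delta_{z_k}(x_t,s_{t+1})\,\psi(x_t)\psi(x_t)^T-\Xi_{t-1}\Big),\qquad t=1,\dots,T_k.$$
Then choose $v$ to maximize $v^T\Xi_{T_k}v$ over $\|v\|\le1$, to within $b_k$. For cell tests, simply take $v=1$ if $\Xi_{T_k}>0$ and $v=0$ otherwise.

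3. **Slower timescale.** Draw $\hat x\sim\nu$ independently. Using the second half of the block, set
$$\hat G_k=\nabla L_{\hat x}(z_k)+\frac{\lambda_k}{T_k}\sum_{t=T_k+1}^{2T_k}(v^T\psi(x_t))^2\,\nabla\delta_{z_k}(x_t,s_{t+1}),$$
$$z_{k+1}=\Gamma(z_k-b_k\hat G_k).$$

If $C$ is a single point with stationary distribution $\mu$, one may take $\nu=\mu$. In that case $\hat x$ is a uniformly chosen pair from the second half of the block.

For on-policy learning, $w_k$ can be the projection onto $C$ of a negative multiple of $\theta_k$. It can also come from a simultaneous perturbation update as in [1], applied once per block. With cell tests, the algorithm stores $O(d)$ numbers and the description of one cell.

**Schedule.** Fix an integer $M\ge1$ and put $N_j=Mj$. Round $j=1,2,\dots$ consists of stages $i=1,\dots,j$. Stage $i$ consists of $N_j^6$ blocks with
$$\lambda_k=N_j,\qquad b_k=2^{-i}N_j^{-5}.$$
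Neither the iterate nor the trajectory is ever reset. Direct summation gives
$$\sum_kb_k=\infty,\qquad\sum_kb_k^2\lambda_k^2\le\sum_jN_j^{-2}<\infty.\tag{4}$$
Round $j$ ends after at most $4^{j+1}(Mj)^{16}$ transitions in total. Let $z^{(j)}=(\theta^{(j)},\rho^{(j)})$ be the iterate at that time.

### 5.5 Convergence of CTQ-A

The analysis has three steps.

- The faster recursion supplies an approximate subgradient of $L(z)+\lambda_k\Psi_{w_k}(B_z)$. This gives convergence.
- A maximum principle shows that this function grows linearly with the distance from the best approximation of $Q^*$.
- Linear growth lets each stage halve the error.

**Theorem 1.** *Under Assumptions 1 and 2, with either construction of tests, $z_k\to z^\circ$ almost surely. The limit is the same for all initial conditions and all rules for choosing $w_k$.*

To compare the limit with $Q^*$, we need one more assumption.

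**Assumption 3.** Equation (1) has a bounded solution, with a greedy deterministic stationary policy $\pi^*$, such that the following hold.

(a) From any pair $x_0$, if $\pi^*$ is followed afterwards, then with probability at least $1/2$ one of $s_1,\dots,s_m$ lies in $S^\circ$.

(b) For some $\|\tilde\theta\|\le R$ and $\varepsilon\in[0,1/2]$, we have $\|Q_{\tilde\theta}-Q^*\|_\infty\le\varepsilon$, and $|h^*|\le\varepsilon$ on $S^\circ$.

When $S^\circ=\{s^\circ\}$, we normalize $h^*(s^\circ)=0$, and $\varepsilon$ is just the approximation error of $Q^*$. A constant feature absorbs this normalization. The algorithm does not use $\varepsilon$.

For finite $X$, part (a) holds for some $m$ whenever $s^\circ$ is accessible from every state under $\pi^*$. If the optimal chain is irreducible, any state may serve as $s^\circ$.

**Theorem 2.** *Let Assumptions 1–3 hold. Use cell tests and $\Lambda\ge8m+2$.*

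*(i) The limit satisfies*
$$\|Q_{\theta^\circ}-Q^*\|_1+|\rho^\circ-J^*|\le11\Lambda\varepsilon,\qquad J(\pi^{\theta^\circ})\le J^*+\frac{22\Lambda\varepsilon}\kappa.$$

*(ii) There is a finite $N_*$, independent of $M$ and of the rule for $w_k$, with the following property. Whenever $Mj\ge N_*$, with probability at least $1-e^{-Mj}$,*
$$\max\big\{\|Q_{\theta^{(j)}}-Q^*\|_\infty,\ |\rho^{(j)}-J^*|\big\}\le\frac{21\Lambda\varepsilon}\kappa+2^{-j}.$$

*In particular, if $\varepsilon=0$, then $Q_{\theta^\circ}=Q^*$ and $\pi^{\theta^\circ}$ is optimal. After $n$ transitions, the error of the last completed round and the loss of its greedy policy are then $O(n^{-1/2}\log^8n)$ almost surely.*

The exponent $1/2$ cannot be improved, since estimating $J^*$ includes estimating a Bernoulli mean. The threshold $N_*$ in Theorem 2 may depend on the state space. The next result removes that dependence.

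**Theorem 3.** *Let Assumptions 1–3 hold with a single sampling policy $\pi$ and with $\nu=\mu$. Suppose that $\pi(s,\pi^*(s))\ge\alpha>0$ for all $s$, and that*
$$\int\exp(f^2/K^2)\,d\mu\le2\quad\text{whenever } f=u^T\sigma\text{ and }\|f\|_1\le1.\tag{5}$$
*There is $\Lambda_0=\Lambda_0(m,\alpha)$, and for each $\Lambda\ge\Lambda_0$ there is $\ell_0=\ell_0(m,\alpha,K,\Lambda)$, such that the following holds. With polynomial tests of degree $\ell\ge\ell_0$, all conclusions of Theorem 2 hold with*
$$N_*\le c\,\big(\kappa^{-2\ell}+\kappa^{-1}(R+1)(d+1)^\ell\sqrt\tau\big),$$
*where $c$ depends only on $m,\alpha,K,\Lambda$ and $\ell$.*

Fix these five constants and take $M=\lceil N_*\rceil$. An error of $21\Lambda\varepsilon/\kappa+\eta$, for $0<\eta<1$, is then reached with high probability after
$$\mathrm{poly}(d,1/\kappa,R,\tau)\;\eta^{-2}\log^{16}(2/\eta)$$
transitions. The running time has the same form, counting one minimization over actions per transition.

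Condition (5) always holds with $K=2/\kappa$. It holds with $K$ independent of $d$ when the linear combinations of the features are uniformly sub-Gaussian relative to their $L^2$ norms.

## 6 Conclusions and Future Work

We replaced convergence to a chain transitive set by convergence to a single point, with a performance bound and a rate that is optimal in $n$ up to logarithms. These guarantees are for CTQ-A and not for the unmodified TQSA-A.

The performance bounds require a reference set and a sufficiently large $\Lambda$. It would be useful to learn both from data. In Theorem 3, our $\Lambda_0$ is a tower of exponentials of height about $m$, and $\ell_0$ is obtained by compactness. That theorem is therefore a complexity statement and not a tuning rule. Explicit degree bounds and experiments on sensor networks remain for future work.

## Appendix A. Convergence analysis for CTQ-A

Let $\mathcal G_k$ be the information available at the start of block $k$, including $w_k$ but not $\psi$. Put
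$$G=\Lambda+7,\qquad C_1=G^2+2+4(R+1)(G+2q)\sqrt\tau .$$
Since $\|\nabla L_x\|\le\Lambda+4$ on $\mathcal Z$, we have
$$\|\hat G_k\|\le G\lambda_k,\qquad\|z_{k+1}-z_k\|\le Gb_k\lambda_k.\tag{6}$$
The diameter of $\mathcal Z$ is at most $2R+2$.

### A.1 Analysis of the faster recursion

**Lemma 1.** *For every $z\in\mathcal Z_0$,*
$$E\big[\|z_{k+1}-z\|^2\mid\mathcal G_k\big]\le\|z_k-z\|^2-2b_k\big(L(z_k)+\lambda_k\Psi_{w_k}(B_{z_k})-L(z)\big)+C_1b_k^2\lambda_k^2 .$$

*Proof.* All expectations are conditional on $\mathcal G_k$. Let $\bar\Xi(z')=\int\psi\psi^TB_{z'}\,d\mu_{w_k}$. Applying (3) to each entry shows that the expected Frobenius norm of $\Xi_{T_k}-\bar\Xi(z_k)$ is at most $q(2R+2)\sqrt\tau\,b_k$. By the choice of $v$,
$$E\,v^T\bar\Xi(z_k)v\ge\Psi_{w_k}(B_{z_k})-2q(2R+2)\sqrt\tau\,b_k-b_k .$$
Since $z\in\mathcal Z_0$, we also have $v^T\bar\Xi(z)v\le0$ almost surely.

Now condition on $\psi$ and the first half of the block, which fixes $v$. By (3), the conditional mean of $\langle\hat G_k,z_k-z\rangle$ is within $G\lambda_k(2R+2)\sqrt\tau\,b_k$ of its value in stationarity. This holds for both ways of drawing $\hat x$. By convexity of $L$ and of $\delta_z$, the value in stationarity is at least
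$$L(z_k)-L(z)+\lambda_kv^T\big(\bar\Xi(z_k)-\bar\Xi(z)\big)v .$$
Hence
$$E\langle\hat G_k,z_k-z\rangle\ge L(z_k)+\lambda_k\Psi_{w_k}(B_{z_k})-L(z)-\lambda_kb_k\big(1+(2R+2)(G+2q)\sqrt\tau\big).$$
Insert this in $\|z_{k+1}-z\|^2\le\|z_k-z-b_k\hat G_k\|^2$, and use (6) and $\lambda_k\ge1$. ∎

### A.2 Analysis of the slower recursion

*Proof of Theorem 1.* Put $y_k=\|z_k-z^\circ\|^2$ and $\Delta_\lambda(z,w)=L(z)+\lambda\Psi_w(B_z)-L(z^\circ)$. By (6), $|y_{k+1}-y_k|\le4(R+1)Gb_k\lambda_k$, which tends to $0$. By (4), the martingale with increments $y_{k+1}-E[y_{k+1}\mid\mathcal G_k]$ is bounded in $L^2$. Lemma 1 therefore gives
$$y_{k+1}\le y_k-2b_k\Delta_{\lambda_k}(z_k,w_k)+e_k,\tag{7}$$
where $\sum_ke_k$ converges almost surely.

Fix $\eta>0$, and consider the compact set of pairs $(z,w)\in\mathcal Z\times C$ with $\|z-z^\circ\|^2\ge\eta$. The continuous functions $\Delta_\lambda$ are nondecreasing in $\lambda$. At each point of this set they are eventually positive: either $\Psi_w(B_z)>0$, or $z\in\mathcal Z_0$ and $L(z)>L(z^\circ)$. By compactness, $\Delta_\lambda\ge c_\eta>0$ on the whole set for all large $\lambda$.

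Since $\sum b_k=\infty$, (7) implies that $y_k<\eta$ infinitely often. For large $k$ with $y_k\ge\eta$, let $k'<k$ be the last index with $y_{k'}<\eta$. Then $k'\to\infty$ as $k\to\infty$, and (7) gives
$$y_k\le y_{k'+1}+\sum_{k'<i<k}e_i\le\eta+o(1).$$
Thus $\limsup y_k\le\eta$ for every $\eta>0$. ∎

### A.3 Two maximum principles

For a bounded function $f$ on $X$ and $r\in\mathbb R$, define
$$f^\flat(s)=\begin{cases}f(s,\pi^*(s)),&s\notin S^\circ,\\ \min\{f(s,\pi^*(s)),0\},&s\in S^\circ,\end{cases}\qquad\beta_{f,r}=r+f-pf^\flat .$$
Let $X_0\sim\mu_w$, and let $X_j=(s_j,\pi^*(s_j))$, $j\ge1$, be the subsequent pairs under $\pi^*$. Put $Y_j=f(X_j)$. For $j\ge1$, put $I_j=1\{s_j\notin S^\circ\}$ and
$$U_j=\min\{Y_j,I_jY_j\}.\tag{8}$$
Then $U_j=f^\flat(s_j)$.

The first principle assumes a pointwise inequality and is standard.

**Lemma 2.** *Under Assumptions 1 and 3(a), if $\beta_{f,r}\le0$ $\mu_w$-a.e., then $r\le0$ and $f\le2m|r|$ $\mu_w$-a.e.*

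*Proof.* Stationarity and $\pi_w>0$ imply, by induction, that the law of each $X_j$ is absolutely continuous with respect to $\mu_w$. So inequalities that hold almost everywhere can be iterated.

Let $\bar f=\operatorname{ess\,sup}f$. From $U_1\le Y_1$ we get $r+f\le\bar f$ a.e., so $r\le0$. From $U_1\le I_1Y_1$ we get $f(X_0)\le|r|+E[I_1f(X_1)\mid X_0]$. Iterating $m$ times gives $\bar f\le m|r|+\frac12\max\{\bar f,0\}$. ∎

The second principle assumes the inequality only after conditioning on the value of $f$. It cannot be iterated, because $(Y_j)$ is not a Markov chain.

Call the law of a random vector $(Y_0,\dots,Y_m,I_1,\dots,I_m)\in\mathbb R^{m+1}\times\{0,1\}^m$ *admissible* if it has the following three properties. Inequalities between laws are inequalities between measures.

- **(P1)** $\mathrm{law}(Y_1)\le\alpha^{-1}\mathrm{law}(Y_0)$.
- **(P2)** $\mathrm{law}(Y_j,Y_{j+1},I_{j+1})\le\alpha^{-j}\mathrm{law}(Y_0,Y_1,I_1)$ for $0\le j<m$.
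- **(P3)** $P(Y_0\in E,\ I_1=\dots=I_m=1)\le\frac12P(Y_0\in E)$ for all Borel sets $E$.

In the setting of Theorem 3, the vector built from any $f$ is admissible. Indeed, suppose $\mathrm{law}(X_j)\le\alpha^{-j}\mu$. By stationarity, the law of $s_{j+1}$ is at most $\alpha^{-j}$ times the state marginal of $\mu$. Since $\pi(s,\pi^*(s))\ge\alpha$, we get $\mathrm{law}(X_{j+1})\le\alpha^{-j-1}\mu$. This gives (P1) and, by the Markov property, (P2). Assumption 3(a) gives (P3).

Define
$$c_0=0,\qquad c_{j+1}=c_j+8m\,\alpha^{-j-1}e^{c_j},\qquad H=c_m+1 .$$

**Lemma 3.** *Consider an admissible law for which $Ee^{\gamma|Y_0|}<\infty$ for all $\gamma>0$. Define $U_j$ by (8). If*
$$E[U_1\mid Y_0]\ge Y_0+r\quad\text{a.s.},\tag{9}$$
*then $r\le0$ and $E(Y_0)_+\le H|r|$.*

*Proof.* For every $\gamma>0$, Jensen's inequality and (P1) give
$$e^{\gamma r}Ee^{\gamma Y_0}\le Ee^{\gamma U_1}\le Ee^{\gamma Y_1}\le\alpha^{-1}Ee^{\gamma Y_0}.$$
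Letting $\gamma\to\infty$ shows that $r\le0$.

*Step 1: choice of a level.* Fix $\gamma>0$ with $\gamma|r|\le1$, and put $F(t)=P(Y_0\ge t)$. The function $e^{\gamma t}F(t)$ is upper semicontinuous, is positive somewhere, and tends to $0$ as $t\to\pm\infty$. So it attains its maximum at some $t_0$, with $F_0:=F(t_0)>0$. For all $t$,
$$F(t)\le F_0e^{\gamma(t_0-t)},\qquad E(Y_0-t)_+\le\gamma^{-1}F_0e^{\gamma(t_0-t)}.\tag{10}$$
The second bound follows from the first by integration.

*Step 2: downward moves are small.* On $\{Y_0\ge t\}$, (9) gives $E[U_1-t\mid Y_0]\ge-|r|$. Using $U_1\le Y_1$, (P1) and (10), we obtain
$$E\big[1\{Y_0\ge t\}(t-U_1)_+\big]\le E(Y_1-t)_++|r|F(t)\le\frac{2F_0}{\alpha\gamma}e^{\gamma(t_0-t)} .$$
Put $t_j=t_0-c_j/\gamma$. By (P2) and Markov's inequality, for $0\le j<m$,
$$P(Y_j\ge t_j,\ U_{j+1}<t_{j+1})\le\frac{2\alpha^{-j-1}e^{c_j}F_0}{c_{j+1}-c_j}=\frac{F_0}{4m}.\tag{11}$$

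*Step 3: the level cannot be high.* Suppose that $t_m>0$. Remove the $m$ events in (11) from $\{Y_0\ge t_0\}$. What remains has probability at least $3F_0/4$. On it, induction gives $Y_j\ge U_j\ge t_j>0$ for $j=1,\dots,m$. But $U_j>0$ forces $I_j=1$, which contradicts (P3).

Hence $t_0\le c_m/\gamma$. By (10), $F(t)\le\min\{1,e^{c_m-\gamma t}\}$. Integrating over $t>0$ gives $E(Y_0)_+\le H/\gamma$. Take $\gamma=1/|r|$ if $r\ne0$, and let $\gamma\to\infty$ if $r=0$. ∎

**Remark.** Unlike the constant in Lemma 2, $H$ must grow at least exponentially in $m$. For $m\ge2$, take states $0,\dots,m-1$, zero cost and $S^\circ=\{0\}$. One action, used by $\pi^*$, adds $1$ modulo $m$. The other moves to state $1$. With uniform sampling and $f=1\{s\ne0\}$, condition (9) holds with $r=-2^{1-m}$, while $EY_0\ge1/2$.

### A.4 Linear growth of the penalized objective

Put $\tilde\rho=J^*-2\varepsilon$ and $\tilde z=(\tilde\theta,\tilde\rho)\in\mathcal Z$. For Theorem 3, set $\Lambda_0=4H+2$.

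**Proposition 4.** *Assume the hypotheses of Theorem 2, or those of Theorem 3 with $\ell_0$ as defined in the proof. Then $\tilde z\in\mathcal Z_0$, and there is a finite $\lambda_*$ such that, for all $\lambda\ge\lambda_*$, $z\in\mathcal Z$ and $w\in C$,*
$$L(z)+\lambda\Psi_w(B_z)-L(\tilde z)\ge\tfrac12\big(\|Q_\theta-Q_{\tilde\theta}\|_1+|\rho-\tilde\rho|\big)-5\Lambda\varepsilon.\tag{12}$$
*In the case of Theorem 3, $\lambda_*\le c(m,\alpha,K,\Lambda)\,2^\ell\kappa^{-2\ell}$.*

*Proof.* *Step 1: reduction to a homogeneous inequality.* By Assumption 3(b), $V_{\tilde\theta}\ge h^*-\varepsilon$ everywhere. On $S^\circ$ this uses $h^*\le\varepsilon$. With (1), it follows that $B_{\tilde z}\le0$, so $\tilde z\in\mathcal Z_0$.

Given $z$, put $f=Q_\theta-Q_{\tilde\theta}$ and $r=\rho-\tilde\rho-4\varepsilon$. Bounding the minimum in $V_\theta$ by the value at $\pi^*$ gives $V_\theta\le f^\flat+h^*+\varepsilon$. On $S^\circ$ this uses $h^*\ge-\varepsilon$. Since $Q_\theta\ge f+Q^*-\varepsilon$, equation (1) yields
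$$B_z\ge\beta_{f,r}.\tag{13}$$

The weight $2-Q_{\tilde\theta}/R$ lies in $[1,3]$, and $|\tilde\rho|\le1$. So convexity of $L$ gives
$$\begin{aligned}L(z)-L(\tilde z)&\ge-\int(2-Q_{\tilde\theta}/R)f\,d\nu-(\Lambda-\tilde\rho)(r+4\varepsilon)\\&\ge\mathcal L(f,r)-4(\Lambda+1)\varepsilon,\end{aligned}\tag{14}$$
where
$$\mathcal L(f,r)=\|f\|_1-4\int f_+\,d\nu-\Lambda r-|r| .$$

Call $(f,r)$ *normalized* if $f=u^T\sigma$ for some $u$ and $\|f\|_1+|r|=1$. A normalized pair satisfies $\mathcal L\ge-(\Lambda+1)$. Moreover, for any $H'\ge0$ with $\Lambda\ge4H'+2$, it satisfies
$$r\le0\ \text{ and }\int f_+\,d\nu\le H'|r|\quad\Longrightarrow\quad\mathcal L(f,r)\ge1.\tag{15}$$

In Steps 2 and 3 we prove the following claim.

> There is $c_*>0$ such that $\Psi_w(\beta_{f,r})\ge c_*$ for all $w\in C$ and all normalized pairs with $\mathcal L(f,r)\le1/2$.

Given the claim, set $\lambda_*=(\Lambda+2)/c_*$. For $\lambda\ge\lambda_*$, the inequality
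$$\mathcal L(f,r)+\lambda\Psi_w(\beta_{f,r})\ge\tfrac12(\|f\|_1+|r|)$$
holds for all normalized pairs. By positive homogeneity, it holds for all $f=u^T\sigma$ and all $r$. Combine it with (13), (14) and $|r|\ge|\rho-\tilde\rho|-4\varepsilon$. This gives (12), since $\Lambda\ge6$ implies $4\Lambda+6\le5\Lambda$.

*Step 2: the claim for cell tests.* Since $\kappa>0$, the triples $(u,r,w)$ in the claim form a compact set. The function $\Psi_w(\beta_{f,r})$ is continuous on this set. If it vanished somewhere, then Lemma 2, $\nu\ll\mu_w$ and (15) with $H'=2m$ would give $\mathcal L\ge1$, a contradiction. So its minimum is positive.

*Step 3: the claim for polynomial tests.* Let $\mathcal K$ be the set of all pairs consisting of a real number $r$ and an admissible law such that
$$Ee^{Y_0^2/K^2}\le2,\qquad E|Y_0|+|r|=1,\qquad E|Y_0|-4E(Y_0)_+-\Lambda r-|r|\le\tfrac12 .$$
This set depends only on $m,\alpha,K$ and $\Lambda$. By (5), each pair $(f,r)$ in the claim gives an element of $\mathcal K$.

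Give the laws the weak topology. By (P1) and (P2), $Ee^{Y_j^2/K^2}\le2\alpha^{-j}$ on $\mathcal K$. So the laws are tight, and expectations of continuous functions of polynomial growth pass to weak limits. Inequalities between finite measures pass to weak limits, and so does the exponential moment bound. Therefore $\mathcal K$ is compact. For each univariate polynomial $\phi$, the functional
$$\mathcal V_\phi=E\big[\phi(Y_0)^2(r+Y_0-U_1)\big]$$
is continuous on $\mathcal K$.

We show that some $\mathcal V_\phi$ is positive at each element of $\mathcal K$. Suppose that none is, and put $\zeta(y)=E[r+Y_0-U_1\mid Y_0=y]$. By the Cauchy–Schwarz inequality, the finite measure $|\zeta|\,d\,\mathrm{law}(Y_0)$ has exponential moments of all orders. Polynomials are therefore dense in its $L^2$ space. (A function orthogonal to all polynomials defines a measure whose Fourier transform is entire and has all derivatives zero at the origin.)

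Choose polynomials $\phi$ converging to $1\{\zeta>0\}$ in this space. Then $\mathcal V_\phi\to E\,\zeta(Y_0)_+$, so $\zeta(Y_0)\le0$ almost surely. This is (9). Lemma 3 and the computation (15) with $H'=H$ now contradict the last condition defining $\mathcal K$.

By compactness, there are a finite set $\Phi$ of polynomials and $c'>0$ such that $\max_{\phi\in\Phi}\mathcal V_\phi\ge c'$ on $\mathcal K$. We may assume that each $\phi(y)=\sum_ia_iy^i$ in $\Phi$ has $\sum_i|a_i|=1$. Let $\ell_0$ be the largest degree in $\Phi$. Both $c'$ and $\ell_0$ depend only on $m,\alpha,K$ and $\Lambda$.

Finally, let $(f,r)$ be as in the claim, with $f=u^T\sigma$. Then $\|u\|\le1/\kappa$. Choose $\phi\in\Phi$ with $\int\phi(f)^2\beta_{f,r}\,d\mu\ge c'$. For $\ell\ge\ell_0$, put
$$v=\kappa^\ell\sum_ia_i\,(0,u)^{\otimes i}\otimes(1,0)^{\otimes(\ell-i)} .$$
Then $\|v\|\le1$ and $v^T\psi=2^{-\ell/2}\kappa^\ell\phi(f)$. The claim follows with $c_*=c'2^{-\ell}\kappa^{2\ell}$. ∎

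### A.5 Error and rate of convergence

*Proof of Theorems 2 and 3.*

*Part (i).* Since $\tilde z\in\mathcal Z_0$, we have $L(z^\circ)\le L(\tilde z)$. Also $\Psi_w(B_{z^\circ})=0$. So (12) gives
$$\|Q_{\theta^\circ}-Q_{\tilde\theta}\|_1+|\rho^\circ-\tilde\rho|\le10\Lambda\varepsilon .$$
Passing from $(Q_{\tilde\theta},\tilde\rho)$ to $(Q^*,J^*)$ adds at most $3\varepsilon\le\Lambda\varepsilon$. Further,
$$\|Q_{\theta^\circ}-Q^*\|_\infty\le\|\theta^\circ-\tilde\theta\|+\varepsilon\le11\Lambda\varepsilon/\kappa,$$
and (2) gives the bound on the policy.

*Part (ii).* Set $N_*=\max\{\lambda_*,8C_1/\kappa\}$. In the case of Theorem 3, this satisfies the stated bound, by Proposition 4 and $q=(d+1)^\ell$.

Fix a round $j$ with $N=Mj\ge N_*$, and a stage $i$ of this round. Thus $\lambda=N$ and $b=2^{-i}N^{-5}$. Put
$$D_k=\|z_k-\tilde z\|,\qquad E_0=\frac{20\Lambda\varepsilon}\kappa,\qquad\bar D=E_0+\frac{2C_1b\lambda^2}\kappa .$$
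The right side of (12) is at least $\frac\kappa2\|z-\tilde z\|-5\Lambda\varepsilon$. So Lemma 1 gives
$$E[D_{k+1}^2\mid\mathcal G_k]\le D_k^2-b\kappa D_k+10b\Lambda\varepsilon+C_1b^2\lambda^2 .$$
On $\{D_k\ge\bar D\}$, this is at most $D_k^2-b\kappa D_k/2\le(D_k-b\kappa/4)^2$, and $D_k\ge b\kappa/4$. By Jensen's inequality, $E[D_{k+1}-D_k\mid\mathcal G_k]\le-b\kappa/4$ on this event.

By (6), $|D_{k+1}-D_k|\le Gb\lambda$. Let $t=\kappa/(4G^2b\lambda^2)$. On $\{D_k\ge\bar D\}$, Hoeffding's lemma gives
$$E\big[e^{t(D_{k+1}-D_k)}\mid\mathcal G_k\big]\le\exp\Big(-\frac{tb\kappa}4+\frac{t^2G^2b^2\lambda^2}2\Big)=e^{-tb\kappa/8}.$$
On the complementary event,
$$D_{k+1}\le\bar D+Gb\lambda\le E_0+\frac{3C_1}{\kappa N^3}2^{-i}\le E_0+2^{-i-1}.$$
Hence in all cases
$$E[e^{tD_{k+1}}\mid\mathcal G_k]\le e^{-tb\kappa/8}e^{tD_k}+e^{t(E_0+2^{-i-1})}.\tag{16}$$

Suppose that the stage starts with $D_k\le E_0+4(R+1)2^{-i}$, and condition on the past at that time. We have
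$$N^6b\kappa/8=\kappa N2^{-i}/8\ge4(R+1)2^{-i}.$$
Iterating (16) over the $N^6$ blocks of the stage therefore shows that the final distance $D$ satisfies
$$Ee^{tD}\le(N^6+1)\,e^{t(E_0+2^{-i-1})}.$$
Since $t2^{-i-1}=\kappa N^3/(8G^2)\ge N^2$, Markov's inequality gives
$$P(D>E_0+2^{-i})\le(N^6+1)e^{-N^2}.$$

The starting condition holds for $i=1$, because the diameter of $\mathcal Z$ is at most $2R+2$. It holds for stage $i+1$ whenever stage $i$ ends with $D\le E_0+2^{-i}$. A union bound over the $j\le N$ stages, with $N\ge8$, gives
$$P\big(\|z^{(j)}-\tilde z\|>E_0+2^{-j}\big)\le N(N^6+1)e^{-N^2}\le e^{-N}.$$
Together with Assumption 3(b) and $|\tilde\rho-J^*|=2\varepsilon$, this proves (ii).

*The case $\varepsilon=0$.* By the Borel–Cantelli lemma, the bound in (ii) holds almost surely for all large $j$. If $j$ is the last round completed after $n$ transitions, then
$$4^j\le n\le4^{j+2}(M(j+1))^{16}.$$
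Thus $2^{-j}=O(n^{-1/2}\log^8n)$, and (2) gives the same bound for the greedy policy. ∎
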